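# THE VERTEX BOUND FOR STOCHASTIC CONVEX PROGRAMMING PROBLEMS WITH k-WISE INDEPENDENT DEMANDS

Claude

*Autonomous unpublished manuscript*

MANGASARIAN AND ROSEN bounded the expected optimum of a convex program with $m$ independent, bounded right-hand sides by an average of its optima at the vertices of a rectangle. If only every $k$ of the right-hand sides are independent, the bound can fail, but it is restored by dilating the rectangle about the mean. We determine how much dilation is needed. When the mean is the center of the rectangle, the least factor valid for all problems is $(1+o(1))/\rho$ as $m\to\infty$, uniformly for $2\le k\le m$, where

$$\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho)=\frac1m\ln\sum_{j\le k/2}\binom mj .$$

This factor is asymptotic to $\sqrt{m/(2\ln m)}$ for pairwise independence, and it tends to about $1.061$ when $k/m\to1/2$. When the mean may lie anywhere in the rectangle, the least factor is exactly $m/k$. A small example shows the failure of the undilated bound and its repair.

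---

THIS PAPER concerns upper bounds for the two-stage problem

$$\text{Minimize}_x\ E\min_y[\varphi(x)+\psi(y)],\qquad\text{subject to } g(x)+h(y)\ge b. \tag{1}$$

Here $\varphi,\psi$ are finite convex functions, and the components of $g,h$ are finite concave functions. The vector $b$ has $m$ random components and lies in a bounded rectangle. Further constant components are allowed and are not counted in $m$. Let $\gamma(b,x)$ be the value of the inner problem, and put $\alpha(b)=\min_x\gamma(b,x)$. Minima are read as infima, an infeasible problem has value $+\infty$, and we assume $\alpha>-\infty$. Both $\alpha$ and $\gamma(\cdot,x)$ are convex (reference 10, Lemma 1).

Let $c=Eb$, and let $v$ be the random vertex of the rectangle that has independent components and mean $c$. Following MADANSKY,[9] Mangasarian and Rosen[10] proved in their Theorem 5 that $E\alpha(b)\le E\alpha(v)$ if the components of $b$ are independent. We call this the vertex bound.

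Full independence is a strong hypothesis. A manufacturer of $m$ products may have enough records to test the demands two or three at a time, but rarely enough to test all of them together. Suppose then that $b$ is only *$k$-wise independent*, meaning that every $k$ of its components are independent. We ask for the least $\lambda$ such that

$$E\alpha(b)\le E\alpha[c+\lambda(v-c)] \tag{2}$$

for all problems (1) and all such $b$. The right side is the vertex bound for the rectangle dilated by the factor $\lambda$.

To state the answer, put

$$d=\lfloor k/2\rfloor,\qquad N=\sum_{j=0}^{d}\binom mj,\qquad I(t)=\tfrac{1+t}{2}\ln(1+t)+\tfrac{1-t}{2}\ln(1-t),$$

and for $2\le k\le m$ define $\rho=\rho(m,k)\in(0,1)$ by

$$mI(\rho)=\ln N. \tag{3}$$

If $c$ is the center of the rectangle, Theorems 2 and 3 show that the least $\lambda$ is $(1+o(1))/\rho$ as $m\to\infty$, uniformly in $k$. For $k=o(m)$ this is asymptotic to

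$$\sqrt{m/[2d\ln(m/d)]}.$$

It tends to 1 if and only if $k/m\to1$. Every bounded $b$ lies in some rectangle centered at its mean, so the upper estimate can always be used with such a rectangle. If the position of the mean in the rectangle is unrestricted, Theorem 4 shows that the least $\lambda$ is $m/k$. We do not determine the best factor for each prescribed noncentral mean.

Dependent right-hand sides have been treated before. FRAUENDORFER[7] changes the vertex weights, using the mixed moments of all orders. GASSMANN AND ZIEMBA[8] use the means alone and optimize the weights. AGRAWAL, DING, SABERI, AND YE[1] bound the cost of ignoring arbitrary dependence for special classes of costs, such as submodular ones.

For $k$-wise independent variables, the closest results known to us concern a single linear form. They include the Khintchine inequalities of PASS AND SPEKTOR[11] and the moment estimates of SKORSKI.[14] The comparison theorems of BEDNORZ AND LATAŁA[3] for norms, and of VAN HANDEL[17] for Gaussian majorants, pass from linear forms to functions of many variables, but they lose an unspecified constant factor. Our result covers all convex functions and has the asymptotically exact constant for every $k\ge2$.

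The number $N$ is RAO's[13] lower bound on the size of an orthogonal array of strength $2d$. When $k$ is proportional to $m$, arrays are in general exponentially larger than this bound. It is therefore somewhat unexpected that $N$ determines the dilation over the whole range of $k$.

The next section gives four lemmas on random signs. The third section proves the bounds and their sharpness, and the last gives numerical illustrations.

## SOME PRELIMINARY RESULTS

LET $Q=\{-1,1\}^m$, let $U$ be the uniform distribution on $Q$, and let $\varepsilon$ have distribution $U$. A prime denotes the transpose, $|a|$ is the Euclidean length of a vector $a$, and $t_+=\max(t,0)$.

For $S\subseteq\{1,\dots,m\}$ put $\chi_S(z)=\prod_{i\in S}z_i$ and $\hat f(S)=Ef(\varepsilon)\chi_S(\varepsilon)$. The convolution of two functions is $(f_1*f_2)(z)=Ef_1(\varepsilon)f_2(z\varepsilon)$, where $z\varepsilon$ is the componentwise product. Its coefficients are $\hat f_1(S)\hat f_2(S)$.

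A distribution $\mu$ on $Q$, or a random vector having it, is *$k$-wise uniform* if $\int\chi_S\,d\mu=0$ for $1\le|S|\le k$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Until Theorem 4 we assume $2\le k\le m$, so that $N\ge m+1$.

From the series $I(t)=\sum_{n\ge1}t^{2n}/[2n(2n-1)]$ we have

$$I(t)\ge t^2/2,\qquad I(\theta t)\le\theta^2I(t)\qquad(0\le t,\theta\le1). \tag{4}$$

The first lemma uses an averaging over Hamming balls that is familiar from the Elias–Bassalygo bound for codes. The symbol $\triangle$ denotes symmetric difference.

LEMMA 1. *Let $\mu$ be $k$-wise uniform, and let $f$ be a real function on $Q$. For every set $T$,*

$$\sum_{S:\,|S\triangle T|\le d}\langle f,\chi_S\rangle^2\le\|f\|^2. \tag{5}$$

*For $d\le j\le m-d$,*

$$\sum_{|S|=j}\langle f,\chi_S\rangle^2\le\frac{2d+1}{N}\binom mj\|f\|^2. \tag{6}$$

*Proof.* Two sets within distance $d$ of $T$ differ in at most $2d\le k$ elements. The functions $\chi_S$ in (5) are therefore orthonormal in $L^2(\mu)$, and (5) is Bessel's inequality.

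Let $D$ be uniformly distributed over the $N$ sets of size at most $d$. As $t$ goes from $0$ to $m$, the size of $\{1,\dots,t\}\triangle D$ moves in unit steps from $|D|\le j$ to $m-|D|\ge j$. It thus equals $j$ for some $t$, and necessarily $|t-j|\le d$. Hence there is a fixed $t$ for which this size equals $j$ with probability at least $1/(2d+1)$.

Let $T$ be a uniformly chosen set of this size $t$, independent of $D$. By symmetry under permutations, every $S$ of size $j$ satisfies

$$\frac1N\Pr(|S\triangle T|\le d)=\Pr(T\triangle D=S)\ge\frac1{(2d+1)\binom mj}.$$

Averaging (5) over $T$ gives (6).

We next add noise to a $k$-wise uniform vector. Truncating the noise and then applying a second-moment estimate is a standard way of smoothing codes; see DEBRIS-ALAZARD, DUCAS, RESCH, AND TILLICH.[6] Closeness to $U$ in total variation would not be enough here, because the expectation of a convex function may be governed by very rare events. We need the following estimate, which remains informative for arbitrarily small sets.

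LEMMA 2. *Fix $\theta,\eta\in(0,1)$ and put $\sigma=\theta^2\rho$. For $z\in Q$, let $P_z$ be the distribution on $Q$ with independent components and mean $\sigma z$. If $m\ge m_0(\theta,\eta)$, then for every $k$, every $k$-wise uniform $\mu$, and every $B\subseteq Q$,*

$$\int[P_z(B)-\eta]_+\,d\mu(z)\le(1+\eta)U(B). \tag{7}$$

*Proof.* Put $q_t(z)=\prod_i(1+tz_i)$, so that $\hat q_t(S)=t^{|S|}$. With $\tau=\theta\rho$ we have

$$P_z(B)=(q_\sigma*1_B)(z)=(q_\theta*q_\tau*1_B)(z).$$

Let $\bar q$ equal $q_\tau$ where $q_\tau\le N^\theta$, and zero elsewhere. Under the distribution with density $q_\tau$, the variable $\ln q_\tau$ has mean $mI(\tau)\le\theta^2\ln N$, by (3) and (4). Its variance is

$$m(1-\tau^2)(\operatorname{artanh}\tau)^2\le m\tau^2\le2\theta^2\ln N,$$

where the first inequality is $s\le\sinh s$ with $\tau=\tanh s$. By Chebyshev's inequality, the mass removed in passing from $q_\tau$ to $\bar q$ is at most $2/[(1-\theta)^2\ln N]$. This is below $\eta/2$ for large $m$. The function $G=q_\theta*\bar q*1_B$ then satisfies

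$$0\le G(z)\le P_z(B)\le G(z)+\eta/2. \tag{8}$$

Put $a=U(B)$. Write $G=G_0+G_1$, where $G_0$ consists of the terms $\hat G(S)\chi_S$ with $|S|\le d$. BONAMI's inequality[5] states that the $L^2(U)$ norm of $q_\sigma*f$ is at most the $L^{1+\sigma^2}(U)$ norm of $f$. Since $\mu$ is $k$-wise uniform and $\sigma^2\le\theta$, it gives, together with (8),

$$\int G_0\,d\mu=\hat G(\emptyset)\le a,\qquad \|G_0\|^2=\sum_{|S|\le d}\hat G(S)^2\le EG(\varepsilon)^2\le a^{2/(1+\theta)}. \tag{9}$$

We turn to $G_1$. The function $\bar q$ is symmetric in its arguments, its mean is at most 1, and its mean square is at most $N^\theta$. Its coefficient at $S$ is therefore a number $\beta_j$ depending only on $j=|S|$, with

$$|\beta_j|\le1,\qquad \binom mj\beta_j^2\le N^\theta.$$

The squared coefficients of $1_B$ sum to $a$. For any $f$, the Cauchy–Schwarz inequality thus gives

$$\langle f,G_1\rangle^2\le a\sum_{j>d}\theta^{2j}\beta_j^2\sum_{|S|=j}\langle f,\chi_S\rangle^2.$$

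For $j\le m-d$ we use (6) and $2d+1\le2j$. For all $j>m-d$ together, we use $\theta^{2j}\le\theta^m$ and (5) with $T=\{1,\dots,m\}$. Taking $f=G_1$, we obtain

$$\|G_1\|^2\le\omega^2a,\qquad\text{where }\ \omega^2=N^{\theta-1}\sum_{j\ge1}2j\theta^{2j}+\theta^m. \tag{10}$$

Since $N\ge m+1$, the number $\omega$ tends to zero as $m\to\infty$, uniformly in $k$.

Let $L$ denote the left side of (7). By (8), its integrand is at most $(G-\eta/2)_+$, which is bounded both by $G$ and by $G^2/(2\eta)$. Hence (9) and (10) yield

$$L\le a+\omega\sqrt a,\qquad L\le[a^{2/(1+\theta)}+\omega^2a]/\eta.$$

Define $a_0$ by $a_0^{(1-\theta)/(1+\theta)}=\eta/2$. Take $m$ so large that $\omega^2\le\eta/2$ and $\omega\le\eta\sqrt{a_0}$. If $a\ge a_0$, the first estimate gives $L\le(1+\eta)a$. If $a<a_0$, the second gives $L\le a$. This proves (7).

For random vectors with finitely many values, write $\xi\prec\zeta$ if $EF(\xi)\le EF(\zeta)$ for every convex $F:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. By Jensen's inequality, any conditional expectation of $\zeta$ precedes $\zeta$ in this order. Also $s\varepsilon\prec t\varepsilon$ for $0\le s\le t$, since $EF(t\varepsilon)$ is even and convex in $t$. Finally, for $s,t>0$ and any joint distribution of $\xi$ and $\zeta$,

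$$\xi\prec s\varepsilon\ \text{ and }\ \zeta\prec t\varepsilon\quad\text{imply}\quad\xi+\zeta\prec(s+t)\varepsilon. \tag{11}$$

To see this, write $\xi+\zeta$ as a convex combination of $(s+t)\xi/s$ and $(s+t)\zeta/t$.

The next lemma, a consequence of Khintchine's inequality, will absorb a small error term.

LEMMA 3. *If $\zeta$ has finitely many values and $|\zeta|\le r$, then $\zeta-E\zeta\prec2\sqrt3\,r\varepsilon$.*

*Proof.* Consider the vectors $E[f(\varepsilon)\varepsilon]$, where $f$ is odd and $|f|\le1$. They form a compact convex set with support function $a\mapsto E|a'\varepsilon|$. Hölder's inequality and $E(a'\varepsilon)^4\le3|a|^4$ give $E|a'\varepsilon|\ge|a|/\sqrt3$.

Put $s=2\sqrt3\,r$. Every $w$ with $|w|\le2r$ is then equal to $E[f(\varepsilon)s\varepsilon]$ for some such $f$. The functions $1\pm f$ are probability densities, so for convex $F$,

$$F(\pm w)\le E\{[1\pm f(\varepsilon)]F(s\varepsilon)\}.$$

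Hence $\tfrac12[F(w)+F(-w)]\le EF(s\varepsilon)$. If $\zeta_1$ is an independent copy of $\zeta$, then $\zeta-\zeta_1$ is symmetric and has length at most $2r$. It follows that $\zeta-E\zeta\prec\zeta-\zeta_1\prec s\varepsilon$.

For the lower estimate of the dilation we need a distribution that puts much mass on one vertex. No vertex can have mass above $1/N$, as shown by BENJAMINI, GUREL-GUREVICH, AND PELED.[4] PELED, YADIN, AND YEHUDAYOFF[12] proved that this bound is nearly attained over a wide range of parameters. The following construction covers every $k\le m$.

LEMMA 4. *There is a $k$-wise uniform distribution whose mass $p$ at $(1,\dots,1)$ is at least $1/(2m^2N)$. Moreover, the distribution can be chosen so that $\ln(1/p)\le(1+o(1))\ln N$ as $m\to\infty$, uniformly in $k$.*

*Proof.* If $k=m$, take $U$ and note that $N\ge2^{m-1}$. Otherwise put $n=m-k-1$, and consider the discrete Chebyshev polynomial

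$$t_n(s)=n!\,\Delta^n\left[\binom sn\binom{s-m}{n}\right],$$

where $\Delta$ is the forward difference. It has degree $n$, and by reference 15, section 2.8,

$$M^2:=\sum_{s=0}^{m-1}t_n(s)^2=\frac{(m+n)!}{(2n+1)(m-n-1)!}.$$

At $s=m$ only the last term of the difference is nonzero, so $t_n(m)=(m+n)!/m!$.

Let $s(z)$ be the number of components of $z$ equal to 1, and put

$$f(z)=1+z_1z_2\cdots z_m\,t_n[s(z)]/M.$$

This is positive at $(1,\dots,1)$. It is nonnegative elsewhere, because $|t_n(s)|\le M$ for $s=0,\dots,m-1$. Since $t_n[s(z)]$ has degree at most $n$ in $z$, the function $f-1$ involves only those $\chi_S$ with $|S|\ge m-n=k+1$. Thus $f$ is the density, relative to $U$, of a $k$-wise uniform distribution. Its mass $p$ at $(1,\dots,1)$ satisfies

$$p^2\ge\frac{t_n(m)^2}{4^mM^2}=\frac{2n+1}{2m-k}\cdot\frac{\binom{2m}{m}}{4^m\binom{2m}{k}}\ge\frac1{4m^2\binom{2m}{k}}.$$

By Vandermonde's identity and the log-concavity of binomial coefficients,

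$$\binom{2m}{k}\le(k+1)\binom md\binom m{k-d}\le m^2N^2.$$

This proves the first assertion.

If $d>\ln m$, then $\ln N\ge\lfloor\ln m\rfloor\ln(m/\ln m)$, and the second assertion follows from the first. For $d\le\ln m$ we use instead the construction of ALON, BABAI, AND ITAI.[2] It gives a $(2d+1)$-wise uniform distribution supported on at most $2(2m)^d$ points. By changing signs of coordinates we move its heaviest point to $(1,\dots,1)$. Then $\ln(1/p)\le d\ln(4m)$, while $\ln N\ge d\ln(m/\ln m)$. The ratio of these two bounds tends to 1.

## EXTENSION OF THE VERTEX BOUND

WE FIRST compare $k$-wise uniform signs with independent ones. The bounds for problem (1) will follow from this comparison.

THEOREM 1. *For every $\delta>0$ there is an $m_0$ with the following property. If $m\ge m_0$, $2\le k\le m$, and $\lambda\ge(1+\delta)/\rho(m,k)$, then every $k$-wise uniform vector $\xi$ satisfies $\xi\prec\lambda\varepsilon$.*

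*Proof.* Choose $\theta,\eta\in(0,1)$ so that

$$\frac{(1+\eta)(1+2\sqrt{3\eta})}{(1-\eta)\theta^2}\le1+\delta. \tag{12}$$

Take $m_0$, $\sigma$, and $P_z$ from Lemma 2, and let $\mu$ be the distribution of $\xi$. We shall couple $\xi$ with $\varepsilon$ so that $E(\varepsilon\mid\xi)$ is close to a multiple of $\xi$.

Form a network with a source, a sink, a left node for each $z$ in the support of $\mu$, and a right node for each $w\in Q$. The arc from the source to $z$ has capacity $(1-\eta)\mu(z)$. The arc from $z$ to $w$ has capacity $\mu(z)P_z(w)$. The arc from $w$ to the sink has capacity $(1+\eta)U(w)$.

A cut whose source side contains the set $A$ of left nodes and the set $B$ of right nodes has capacity

$$1-\eta-\sum_{z\in A}\mu(z)[P_z(B)-\eta]+(1+\eta)U(B)\ge1-\eta.\qquad\text{(by 7)}$$

By the max-flow min-cut theorem, some flow saturates every arc leaving the source. Write its value on the arc $(z,w)$ as $\mu(z)\pi_z(w)$. Then $0\le\pi_z\le P_z$, each $\pi_z$ has total mass $1-\eta$, and

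$$\nu=U-(1+\eta)^{-1}\sum_z\mu(z)\pi_z$$

is a nonnegative measure of mass $2\eta/(1+\eta)$.

Given $\xi=z$, draw $\varepsilon$ from the probability distribution $(1+\eta)^{-1}\pi_z+\nu$. The unconditional distribution of $\varepsilon$ is exactly $U$. Put

$$\beta=\frac{1-\eta}{1+\eta}\,\sigma,\qquad e(z)=\frac1{1+\eta}\sum_w[P_z(w)-\pi_z(w)](w-\sigma z).$$

Since $P_z$ has mean $\sigma z$,

$$E(\varepsilon\mid\xi=z)=\beta z-e(z)+\sum_w\nu(w)w.$$

Both $\xi$ and $\varepsilon$ have mean zero, so the last sum equals $Ee(\xi)$. Therefore

$$\beta\xi=E(\varepsilon\mid\xi)+[e(\xi)-Ee(\xi)]. \tag{13}$$

The measure $P_z-\pi_z$ has mass $\eta$ and lies between $0$ and $P_z$. For a unit vector $a$, the Cauchy–Schwarz inequality gives

$$[a'e(z)]^2\le\eta\sum_wP_z(w)[a'(w-\sigma z)]^2=\eta(1-\sigma^2).$$

Thus $|e(z)|\le\sqrt\eta$ for every $z$ in the support of $\mu$. From (13), (11), and Lemma 3 we conclude that $\beta\xi\prec(1+2\sqrt{3\eta})\varepsilon$. Dividing by $\beta$ and using (12) completes the proof.

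THEOREM 2. *Let $m$, $k$, and $\lambda$ be as in Theorem 1. Suppose that $b$ lies in the rectangle $|b_i-c_i|\le r_i$, with $r_i>0$, and that*

$$E\prod_{i\in S}(b_i-c_i)=0\qquad\text{for }1\le|S|\le k. \tag{14}$$

*Then (2) holds for every problem (1), and also*

$$\min_xE\gamma(b,x)\le\min_xE\gamma[c+\lambda(v-c),x]. \tag{15}$$

Condition (14) holds when $b$ is $k$-wise independent with mean $c$. For $k=2$ it requires only that $b$ have mean $c$ and uncorrelated components.

*Proof.* Put $u_i=(b_i-c_i)/r_i$. Given $b$, let $\xi$ have independent components in $\{-1,1\}$ with means $u_i$. By (14), $\xi$ is $k$-wise uniform. For convex $F$, Jensen's inequality and Theorem 1 give

$$EF(u)\le EF(\xi)\le EF(\lambda\varepsilon).$$

The vertex $v$ has the same distribution as the vector with components $c_i+r_i\varepsilon_i$. The choice $F(u)=\alpha(c_1+r_1u_1,\dots,c_m+r_mu_m)$ therefore proves (2). Using $\gamma(\cdot,x)$ in place of $\alpha$ and then minimizing over $x$ proves (15).

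We now show that the factor is asymptotically best possible, even for linear problems.

THEOREM 3. *For every $\delta\in(0,1)$ there is an $m_0$ with the following property. If $m\ge m_0$, $2\le k\le m$, and $0<\lambda\le(1-\delta)/\rho(m,k)$, then (2) and (15) both fail for some linear problem (1) and some $k$-wise independent $b$ in $[-1,1]^m$ with mean zero.*

*Proof.* Let $b$ have the distribution in the second assertion of Lemma 4. For real $t$, consider the problem with $\varphi=0$, $g=0$, and

$$\alpha(b)=\min\Big\{y_0\ \Big|\ y_i\ge b_i\ (i=1,\dots,m),\ \ y_0-\sum_{i=1}^m y_i\ge-t,\ \ y_0\ge0\Big\}=\Big(\sum_{i=1}^mb_i-t\Big)_+.$$

For this problem, (2) and (15) coincide. Suppose they hold for every $t$. Since $e^{su}=s^2\int_{-\infty}^\infty(u-t)_+e^{st}\,dt$ for $s>0$, integration gives

$$pe^{sm}\le E\exp\Big(s\sum_ib_i\Big)\le(\cosh\lambda s)^m.$$

It follows that

$$m\sup_{u>0}\,(u/\lambda-\ln\cosh u)\le\ln(1/p).$$

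The supremum is infinite for $\lambda<1$ and equals $I(1/\lambda)$ for $\lambda\ge1$. Hence $\lambda\ge1$. Using $\rho\le(1-\delta)/\lambda$ and (4), we get

$$\ln N=mI(\rho)\le(1-\delta)^2mI(1/\lambda)\le(1-\delta)^2\ln(1/p).$$

For large $m$ this contradicts Lemma 4.

Theorem 1 also gives a Khintchine inequality with vector coefficients.

COROLLARY 1. *Under the conditions of Theorem 1, let $a_1,\dots,a_m$ belong to a space with norm $\|\cdot\|_*$, and let $q\ge1$. Then*

$$\Big(E\big\|\textstyle\sum_i\xi_ia_i\big\|_*^q\Big)^{1/q}\le\lambda\Big(E\big\|\textstyle\sum_i\varepsilon_ia_i\big\|_*^q\Big)^{1/q}.$$

*For fixed $k$ and $q=1$, the best constant valid for all norms is asymptotic to $\sqrt{m/(2d\ln m)}$.*

*Proof.* The inequality is Theorem 1 applied to $F(z)=\|\sum z_ia_i\|_*^q$. For sharpness, take the distribution of reference 2, whose support $A$ has at most $2(2m)^d$ points. Let the $a_i$ be the unit vectors of $\mathbb R^m$, and put $\|w\|_*=\max_{z\in A}|z'w|$. Then $\|\xi\|_*=m$, while the usual exponential-moment estimate for a maximum gives $E\|\varepsilon\|_*\le\sqrt{2m\ln(2|A|)}$.

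Our last theorem drops the assumption that the mean is central. The answer is then elementary, and it is exact for every $m$.

THEOREM 4. *Let $1\le k\le m$. Inequalities (2) and (15) hold with $\lambda=m/k$ for every problem (1) and every $k$-wise independent $b$ in a bounded rectangle. For each $0<\lambda<m/k$, both fail for some such problem and some such $b$.*

*Proof.* Given $b$, let $w$ be a random vertex with independent components and mean $b$. Any $k$ components of $w$ have the same joint distribution as the corresponding components of $v$.

Let $J$ be an independent, uniformly chosen set of $k$ indices. A subscript $J$ means that the components outside $J$ are replaced by zero. For convex $F$,

$$EF(b-c)\le EF(w-c)\le EF[\tfrac mk(w-c)_J]=EF[\tfrac mk(v-c)_J]\le EF[\tfrac mk(v-c)].$$

Each inequality is Jensen's. The first assertion follows as in Theorem 2.

For the converse, use the rectangle $[0,1]^m$ and a small $p>0$. Give the vertex $(1,\dots,1)$ mass $p^k$. Give each vertex with exactly $j<k$ ones the mass

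$$a_j=p^j-p^k-\sum_{j<i<k}\binom{m-j}{i-j}a_i,$$

and give all other vertices mass zero. Downward induction shows that $a_j=p^j+O(p^{j+1})$, which is positive for small $p$. By construction, $E\prod_{i\in S}b_i=p^{|S|}$ for $0\le|S|\le k$. We therefore have a $k$-wise independent probability distribution with all means equal to $p$.

Take $\varphi=0$, $g=0$, $h(y)=y$, and $\psi(y)=\exp(s\sum y_i)$, with $s=\lambda^{-1}\ln(1/p)$. Then $\alpha=\psi$, and (2) and (15) coincide. The left side of (2) is at least $p^{k-m/\lambda}$, which tends to infinity as $p\to0$. The right side is at most $e^{smp}(1+pe^{s\lambda})^m=e^{smp}2^m$, which remains bounded.

## NUMERICAL EXAMPLE

WE ADAPT the example of reference 10, with cost $x^2+2y_0^2$, to three demands that are served from a common stock of 220 units:

$$\begin{aligned}&\text{Minimize}_x\ E\min_y(x^2+2y_0^2),\\&\text{subject to }\ y_i\ge b_i\ \ (i=1,2,3),\quad x+y_0-y_1-y_2-y_3\ge-220,\quad x\ge0,\quad y_0\ge0.\end{aligned}$$

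Here $\alpha(b)=\tfrac23(b_1+b_2+b_3-220)_+^2$. Let $b$ take the four values

$$(80,80,80),\quad(80,70,70),\quad(70,80,70),\quad(70,70,80)$$

with equal probabilities. The demands are pairwise independent, and each has mean 75. Their total is 240 with probability $\tfrac14$ and 220 otherwise. The total at the dilated vertex is $225\pm15\lambda$ with probability $\tfrac18$ each, and $225\pm5\lambda$ with probability $\tfrac38$ each. Direct calculation gives the following values.

| | True value | Right side, $\lambda=1$ | Right side, $\lambda=3/2$ |
|---|---|---|---|
| Wait-and-see problem, (2) | 66.7 | 58.3 | 102.1 |
| Two-stage problem, (15) | 133.3 | 96.9 | 174.2 |

Both undilated bounds fail. The factor $m/k=3/2$ of Theorem 4 restores them.

No smaller factor serves for all costs with these demands. For the linear shortage cost $\alpha(b)=(b_1+b_2+b_3-232.5)_+$, the left side of (2) is $15/8$. For $1\le\lambda\le3/2$ the right side is $(15\lambda-7.5)/8$, which reaches $15/8$ only at $\lambda=3/2$. Since $1/\rho(3,2)\approx1.14$, this also shows that the asymptotic factor cannot be used as it stands for small $m$.

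Finally, let $m\to\infty$ with $k/m\to\kappa\in(0,1]$. Equation (3) becomes

$$I(\rho)=-\tfrac\kappa2\ln\tfrac\kappa2-\big(1-\tfrac\kappa2\big)\ln\big(1-\tfrac\kappa2\big).$$

Theorems 2, 3, and 4 give the following limits for the least dilation.

| $\kappa$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| Central mean, $1/\rho$ | 4.01 | 1.64 | 1.24 | 1.06 | 1.01 |
| Unrestricted mean, $1/\kappa$ | 100 | 10 | 4 | 2 | 1.33 |

Thus, for many demands with central means, independence of every half of them is enough for the vertex bound once the rectangle is enlarged by a little over six per cent.
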